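\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bN}{\mathbf{N}}

\title{Minimaxity up to a Vanishing Number of Errors in Multiple Testing Using One-Group Shrinkage Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study tests that threshold the posterior shrinkage coefficient of a global--local prior in the sparse Gaussian sequence model. When $q$ of the $n$ means are nonzero, each of size at least $\sqrt{2\log(n/q)}+b$, suitably tuned horseshoe-type rules are known to exceed the minimax misclassification risk by $o(q)$ errors. We construct an empirical Bayes choice of the global parameter, using neither $q$ nor $b$, for which the excess is $O(1/\sqrt{\log(n/q)})$ errors \emph{in total}. This holds for every $1\le q=o(n)$ and every unbounded distribution of the local scales, and no rule that adapts to $q$ can achieve a smaller order. A corresponding upper bound is proved for the loss $\mathrm{FDP}+\mathrm{FNP}$, and both minimax risks are computed to second order. We also show that the marginal maximum likelihood and fully Bayesian rules are sharp asymptotically minimax whenever $q\to\infty$ and $q/n\to0$, for every tail parameter $0<a<2$, and we find the leading term of their excess risk.
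\end{abstract}

\section{Introduction}

In large-scale testing, a small number of real effects must be picked out of many null ones. Since the work of \citet{BH}, false rejections have usually been measured by the false discovery rate (FDR). A comparison of procedures must also account for missed signals. This leads to the misclassification risk, and to the sum of the FDR and the false non-discovery rate (FNR). Following \citet{AC} and \citet{BNST}, \citet{ACR} found the limit of the minimax value of both criteria under a beta-min condition. They also showed that the Benjamini--Hochberg (BH) procedure and a spike-and-slab procedure reach this limit adaptively.

One-group shrinkage priors are a computationally convenient alternative to spike-and-slab priors. \citet{CPS} proposed rejecting a hypothesis when the horseshoe posterior mean retains more than half of the observation. The Bayes risk of this rule was analysed by \citet{DG} and \citet{GTGC}, and its frequentist risk for strong signals by \citet{Sal}. \citet{PGC} proved that it attains the minimax limit for horseshoe-type priors. Their adaptive results require the number of signals to be a power of $\log n$, and they ask what happens for other sparsity levels, for heavier tails, and for the marginal maximum likelihood estimator (MMLE). More recently, \citet{BCV} attained the limit adaptively with a different horseshoe rule, based on posterior sign probabilities, and \citet{G26} attained it with a step-down procedure.

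These minimax results concern the first-order term of the risk. With $q$ signals they leave room for $o(q)$ avoidable errors, and they do not distinguish between the procedures. We ask how close an adaptive rule can come to the \emph{exact} minimax risk, and whether a one-group rule comes that close.

We observe
\begin{equation}\label{model}
X_i=\theta_i+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,1),\qquad i=1,\dots,n,
\end{equation}
and test $H_{0i}:\theta_i=0$ against $H_{1i}:\theta_i\ne0$ for all $i$. The vector $\theta$ is fixed and has $q=q_n$ nonzero entries. The tests are derived from the prior
\begin{equation}\label{prior}
\theta_i\mid\lambda_i,\tau\stackrel{ind}{\sim}N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\stackrel{iid}{\sim}\pi_1,
\end{equation}
where $\pi_1$ is a distribution on $(0,\infty)$ with unbounded support.

Our main result, Theorem~\ref{t1}, gives an empirical Bayes value of $\tau$ for which the worst-case expected number of errors exceeds the minimax value by at most $C/\sqrt{\log(n/q)}$. The excess therefore tends to zero without division by $q$. Theorem~\ref{t2} shows that this is the exact order of the price of adaptation, among all testing rules. Theorem~\ref{t4} gives the corresponding upper bound for $\mathrm{FDR}+\mathrm{FNR}$. Theorems~\ref{t3} and~\ref{t5} treat the MMLE and the full Bayes rule, and answer the three questions of \citet{PGC} mentioned above.

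Section~\ref{s2} recalls the known minimax theory. Section~\ref{s3} defines the rules and states the results, Section~\ref{s4} discusses them, and Section~\ref{s5} contains the proofs.

\subsection{Notations}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\E[Z;A]=\E[Z\one_A]$. Put
\[
\ell=\sqrt{2\log(n/q)},\qquad \mu=\ell+b .
\]
The variable $|N(m,1)|$ has density $f_m(y)=\phi(y-m)+\phi(y+m)$ on $[0,\infty)$ and upper tail $G_m(y)=\bar\Phi(y-m)+\bar\Phi(y+m)$.

An arbitrary $B>0$ is fixed throughout, and no adaptive rule depends on it. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $B$ and the prior, and may change from line to line. \emph{All results are asserted for $|b|\le B$ and $1\le q\le n/C$, with $C$ sufficiently large.}

\section{Existing Results on the Minimax Risk}\label{s2}

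For a rule $\psi\in\{0,1\}^n$, let $V=\sum_{\theta_i=0}\psi_i$ and $S=\sum_{\theta_i\ne0}\psi_i$ be the numbers of false and true discoveries. The classification loss is $\cL=V+q-S$. We use the two normalized losses
\[
\cL_1=\frac{\cL}{q},\qquad \cL_2=\mathrm{FDP}+\mathrm{FNP}=\frac{V}{\max(V+S,1)}+1-\frac Sq,
\]
with risks $R_k(\theta,\psi)=\E_\theta\cL_k$. Let $\Theta(m,q)$ be the set of vectors with exactly $q$ nonzero entries, all of absolute value at least $m$. Put $\Theta_b=\Theta(\mu,q)$ and
\[
R_k^*=\inf_\psi\sup_{\theta\in\Theta_b}R_k(\theta,\psi),\qquad k=1,2 .
\]
The infimum runs over all rules, including those that use $q$ and $b$.

\citet{ACR} proved that $R_k^*=\bar\Phi(b)+o(1)$ when $q\to\infty$ and $q/n\to0$. For the BH procedure under polynomial sparsity, they bounded the remainder in the composite risk by a multiple of $\log\log n/\sqrt{\log n}+e^{-cq}$. In a two-group Gaussian location model, \citet{NR} obtained a relative excess Bayes risk of order $1/\sqrt{\log n}$ for BH, and observed that its best level depends on the unknown power of the Bayes rule.

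For the classification loss with known parameters, \citet{BNST} identified the best coordinatewise rule. Their lower bound, for vectors with at most $q$ signals, matches its risk within $O(\sqrt{q\log q})$ errors. \citet{BMNT} found the exact minimax rule when all signals have the same known distribution, and a tractable rule within a factor two of it.

\citet{PGC} take $\pi_1(x)\propto x^{-a-1}L(x)$, with $L$ slowly varying, bounded, and bounded away from zero at infinity. For $a=1/2$ they obtain maximum risk $\bar\Phi(b)+o(1)$ when $n\tau/q$ tends to a positive constant. When $q\asymp(\log n)^{\delta}$ for suitable $\delta$, they obtain the same limit with the estimator of \citet{PKV}, and with a hyperprior supported very near $1/n$. For $a>1/2$ they show that the same fixed tuning of $\tau$ fails.

\section{Theoretical Results}\label{s3}

Let $\kappa_i=1/(1+\lambda_i^2\tau^2)$ and $\chi(y,\tau)=\E(1-\kappa_i\mid X_i=y,\tau)$. For a given $\tau$, the rule under study is
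\begin{equation}\label{rule}
\psi_i=\one\{\chi(X_i,\tau)>1/2\}.
\end{equation}
The posterior law of $\kappa_i$ is its prior law reweighted by $\kappa^{1/2}e^{(1-\kappa)y^2/2}$, an exponential family in $y^2$. Hence $\chi(y,\tau)$ increases strictly in $|y|$, with limit one. By bounded convergence, it is continuous in $\tau$ and tends to zero as $\tau\to0$. Fix $t_\circ>0$ with $\chi(t_\circ,1)\ge1/2$. For every $y\ge t_\circ$, the equation $\chi(y,\tau)=1/2$ then has a smallest root $\tau(y)\in(0,1]$, and \eqref{rule} with $\tau=\tau(y)$ rejects exactly when $|X_i|>y$.

\paragraph{The oracle cut-off.}
If all signals have size $\mu$, the cut-off $y$ produces on average $v(y)=(n-q)G_0(y)$ false discoveries and $s(y)=qG_\mu(y)$ true ones. Define
\[
r_1(y)=\frac{v(y)+q-s(y)}q,\qquad r_2(y)=\frac{v(y)}{v(y)+s(y)}+1-\frac{s(y)}q .
\]
Let $t_k(q,\mu)$ be the smallest minimizer of $r_k$ on $[\ell,\ell+1]$, and let $r_k^*$ be the minimum. These definitions make sense for all real $q\in(0,n)$ and $\mu>0$.

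\paragraph{The empirical Bayes rule.}
Fix the loss index $k$. For integers $j\ge2$ put
\[
N_j=\sum_{i=1}^n\one\{|X_i|>j\},\quad M_j=1+N_j,\quad \nu_j=ne^{-(j-2)^2/2},\quad \Gamma_j=\min(M_j,\sqrt j).
\]
\begin{enumerate}
\item \emph{Fit two counts.} Consider the moment equations
\begin{equation}\label{mom}
N_l=(n-x)G_0(l)+xG_m(l),\qquad l=j,\ j+1 .
\end{equation}
If they have exactly one solution $(x,m)\in(0,n)\times[j/2,\infty)$, put $Q_j'=n\exp\{-t_k(x,m)^2/2\}$. Otherwise put $Q_j'=M_j$. Let $Q_j$ be the point of $[M_j/\Gamma_j,\,M_j\Gamma_j]$ nearest to $Q_j'$.
\item \emph{Choose the level.} Let $J(u)=\min\{j\ge2:M_j\ge u\nu_j\}$ and $\widehat Q=\int_1^2Q_{J(u)}\,du$. This is a finite weighted average.
\item \emph{Set the global parameter.} Let $\widehat t=\max\{t_\circ,(2\log_+(n/\widehat Q))^{1/2}\}$ and $\widehat\tau_k=\tau(\widehat t\,)$.
\end{enumerate}
We write $\psi^{\mathrm{EB},k}$ for the rule \eqref{rule} with $\tau=\widehat\tau_k$. The second step looks for the first level at which the signals clearly outnumber the noise. It is related to step-down FDR procedures and to the adaptive selector of \citet{BNST}. Averaging over $u$ prevents a single observation from changing the result abruptly.

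\paragraph{The likelihood-based rules.}
Let $\psi^{\mathrm{ML}}$ be the rule \eqref{rule} with $\tau$ a maximizer of the marginal likelihood over $[0,1]$. Given a prior density $\pi_2$ for $\tau$, let $\psi_i^{\mathrm{FB}}=\one\{\E(1-\kappa_i\mid X_1,\dots,X_n)>1/2\}$. Only these two rules need the following condition.

\medskip\noindent\textbf{Assumption 1.}
\begin{itemize}
\item[(A1)] $\pi_1$ has density $x^{-a-1}L(x)$, where $0<a<2$, $L$ is bounded, and $\inf_{x\ge x_0}L(x)>0$ for some $x_0>0$.
\item[(A2)] $\pi_2$ is supported on $(0,1]$, and $\pi_2(\tau)\asymp\tau^{\gamma_0-1}$ there for some $\gamma_0>0$.
\end{itemize}
Condition (A1) covers the horseshoe-type class of \citet{PGC}. Condition (A2) covers the uniform and truncated half-Cauchy densities.

We first locate the benchmark with the accuracy that our theorems require.

\begin{proposition}\label{p1}
In the model \eqref{model},
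\[
|R_1^*-r_1^*|\le\frac C{q\ell},\qquad |R_2^*-r_2^*|\le\frac C{q\ell}+Ce^{-cq}.
\]
Moreover, with $u_1=\log2+b^2/2$ and $u_2=u_1-\log\Phi(b)$,
\begin{equation}\label{expand}
r_k^*=\bar\Phi(b)+\frac{\phi(b)(1+u_k)}{\ell}+O(\ell^{-2}).
\end{equation}
\end{proposition}

\subsection{Results Based on the Classification Loss}

\begin{theorem}\label{t1}
Consider the model \eqref{model} and any prior \eqref{prior}. The rule $\psi^{\mathrm{EB},1}$ satisfies
\[
\sup_{\theta\in\Theta_b}\E_\theta\cL(\theta,\psi^{\mathrm{EB},1})\le\inf_\psi\sup_{\theta\in\Theta_b}\E_\theta\cL(\theta,\psi)+\frac C{\sqrt{\log(n/q)}}
\]
for all $|b|\le B$ and $1\le q\le n/C$.
\end{theorem}

\begin{remark}
The equations \eqref{mom} treat the signals as if they had a common size, but the theorem does not assume this. If the signals exceed $\mu$ by an average (truncated) amount $d$, the misspecification costs $O(qd^2/\ell)$ errors, while the stronger signals save at least $cqd$ errors. The prior enters the rule only through the map $y\mapsto\tau(y)$, which is why no tail condition is needed.
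\end{remark}

The remainder in Theorem~\ref{t1} cannot be improved, even if $\mu$ is known and $q$ is known within a factor of two.

\begin{theorem}\label{t2}
Suppose that $q\ge C\log\ell$. For every testing rule $\psi$ there is an integer $q'\in[q/2,2q]$ such that
\[
\sup_{\theta\in\Theta(\mu,q')}\E_\theta\cL(\theta,\psi)\ge\inf_{\psi'}\sup_{\theta\in\Theta(\mu,q')}\E_\theta\cL(\theta,\psi')+\frac c{\sqrt{\log(n/q)}} .
\]
\end{theorem}

Here $\mu=\sqrt{2\log(n/q')}+b+O(1/\ell)$, so the class $\Theta(\mu,q')$ is among those covered by Theorem~\ref{t1}, with $B+1$ in place of $B$. We next turn to the two standard Bayesian ways of choosing $\tau$.

\begin{theorem}\label{t3}
Under Assumption 1, each of the rules $\psi=\psi^{\mathrm{ML}}$ and $\psi=\psi^{\mathrm{FB}}$ satisfies
\[
\frac1q\sup_{\theta\in\Theta_b}\E_\theta\cL(\theta,\psi)=\bar\Phi(b)+\phi(b)\frac{\log\ell}{\ell}+O\Big(\frac1\ell+e^{-cq}\Big).
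\]
In particular, both rules are sharp asymptotically minimax whenever $q\to\infty$ and $q/n\to0$.
\end{theorem}

\begin{remark}
The second term does not depend on $a$. For $1/2<a<2$, the failure found by \citet{PGC} thus disappears once $\tau$ is learned from the likelihood. The quantity that tracks the sparsity is $\tau^{2a}$, as in the estimation theory of \citet{Song}. For $a=1/2$ and fixed $\tau\asymp q/n$, Lemma~\ref{l5}(b) gives the cut-off $\ell+(2\log\ell+O(1))/\ell$. That rule makes about $2\phi(b)q\log\ell/\ell$ more errors than the minimax rule. For $q\ge C\log\ell$, the likelihood-based rules halve this excess, while Theorem~\ref{t1} reduces it to $O(1/\ell)$.
\end{remark}

\subsection{Results Based on the Composite Loss $\mathrm{FDP}+\mathrm{FNP}$}

The composite loss is not additive, and its oracle cut-off is different. Nevertheless, the same construction gives the same accuracy, apart from an exponentially small term.

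\begin{theorem}\label{t4}
In the setting of Theorem~\ref{t1},
\[
\sup_{\theta\in\Theta_b}R_2(\theta,\psi^{\mathrm{EB},2})\le\inf_\psi\sup_{\theta\in\Theta_b}R_2(\theta,\psi)+\frac C{q\sqrt{\log(n/q)}}+Ce^{-cq}.
\]
\end{theorem}

\begin{remark}
The last term can be dropped when $q\ge C\log\log n$. When $q$ is a power of $n$, the excess risk is polynomially small in $n$, whereas the remainder in \citet{ACR} is logarithmic.
\end{remark}

\begin{theorem}\label{t5}
Under Assumption 1, each of the rules $\psi=\psi^{\mathrm{ML}}$ and $\psi=\psi^{\mathrm{FB}}$ satisfies
\[
\sup_{\theta\in\Theta_b}R_2(\theta,\psi)=\bar\Phi(b)+\phi(b)\frac{\log\ell}{\ell}+O\Big(\frac1\ell+e^{-cq}\Big).
\]
\end{theorem}

\begin{remark}
None of the rules depends on $b$, and $\Theta_b$ shrinks as $b$ grows. Hence their normalized maximum risks tend to zero when $b=b_n\to\infty$, $q\to\infty$ and $q/n\to0$. This covers the other regime considered by \citet{PGC}.
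\end{remark}

\section{Concluding Remarks}\label{s4}

At the boundary of sparse multiple testing, ignorance of the number and strength of the signals costs a vanishing fraction of one error, and a one-group rule attains the optimal order of this cost. The tail of the prior matters little. For the likelihood-based rules with $0<a<2$, it affects neither the limiting risk nor the next term. The calibration of $\tau$ decides the excess risk.

Several questions remain. Our lower bound on the price of adaptation is for the classification loss only, and we have not found its exact constant. The refined bounds are for bounded $b$ and known noise variance. Finally, we do not know whether some fully Bayesian one-group prior attains the rate of Theorem~\ref{t1}.

\section{Proofs}\label{s5}

Write $Y_i=|X_i|$. We use $f_m\le1$ and $G_0(y)\le\min(1,1/y)e^{-y^2/2}$ without comment. We also use the Chernoff bounds for a sum $Z$ of independent Bernoulli variables with $\E Z\le x$:
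\[
\Pb(|Z-\E Z|\ge\varepsilon x)\le2e^{-c(\varepsilon)x},\qquad \Pb(Z\ge yx)\le e^{-yx}\quad(y\ge e^2).
\]
They imply $\E Z^p\le C(p)(1+x)^p$.

For $\theta\in\Theta_b$, let
\[
d=\frac1q\sum_{\theta_i\ne0}\min(1,|\theta_i|-\mu),\qquad s_\theta(y)=\sum_{\theta_i\ne0}G_{\theta_i}(y).
\]
Since $\partial_mG_m(y)=\phi(y-m)-\phi(y+m)$, we have, for $\ell\le y\le\ell+5$,
\begin{equation}\label{gain}
s(y)\asymp q,\qquad v(y)\le q/\ell,\qquad cqd\le s_\theta(y)-s(y)\le qd .
\end{equation}
For $0\le x\le\ell^2$ we also have
\begin{equation}\label{dens}
\sum_i\sup_{y\ge\ell-x/\ell}f_{\theta_i}(y)\le q+2n\phi(\ell-x/\ell)\le2qe^x .
\end{equation}
Let $\bar f_i$ be the $i$th supremum for $x=1$, so that $\sum_i\bar f_i\le6q$.

Fix $k$. Write $t=t_k(q,\mu)$, $v=v(t)$ and $s=s(t)$. Let $\psi_i^*=\one\{Y_i>t\}$ be the oracle rule, with discovery counts $V^*,S^*$. Differentiation gives
\[
r_k'(y)=\gamma_k(y)\{qf_\mu(y)-\omega_k(y)(n-q)f_0(y)\},
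\]
where $\gamma_1=1/q$, $\omega_1=1$, and
\[
\gamma_2(y)=\frac1q+\frac{v(y)}{(v(y)+s(y))^2},\qquad \omega_2(y)=\frac{qs(y)}{qv(y)+(v(y)+s(y))^2}.
\]
Put $\gamma=\gamma_k(t)\in[1/q,C/q]$ and $\omega=\omega_k(t)\asymp1$. With $g_i=\min(1,\ell|Y_i-t|)$, we compare a rule $\psi$ with $\psi^*$ through
\[
D=\sum_i|\psi_i-\psi_i^*|,\qquad \cG=\sum_ig_i|\psi_i-\psi_i^*|,\qquad \cH=\omega(V-V^*)-(S-S^*).
\]
For $k=1$, $\cH$ is the difference of the classification losses.

\begin{lemma}\label{l1}
\textup{(a)} We have $t=\ell+u_k/\ell+O(\ell^{-2})$ and $qf_\mu(t)=\omega(n-q)f_0(t)$, and \eqref{expand} holds.

\textup{(b)} For $q/2\le x\le2q$ and $|m-\mu|\le1$, we have $|q\,\partial_xt_k(x,m)|+|\partial_mt_k(x,m)|\le C/\ell$.

\textup{(c)} For $\theta\in\Theta_b$, we have $R_k(\theta,\psi^*)\le r_k^*-cd+C/(q\ell)$. If $d=0$, then also $R_k(\theta,\psi^*)\ge r_k^*-C/(q\ell)$. For $k=1$ the terms $C/(q\ell)$ can be omitted.
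\end{lemma}

\begin{proof}
The derivative $r_k'(y)$ has the sign of
\[
\Psi(y)=\log\frac q{n-q}-\frac{\mu^2}2+\log\cosh(\mu y)-\log\omega_k(y).
\]
On $[\ell,\ell+1]$, the derivatives of $v(y)/q$ and $s(y)/q$ in $y$, $\mu$ and $\log q$ are bounded. By \eqref{gain}, so are those of $\log\omega_k(y)$. Hence $\partial_y\Psi=\ell+O(1)$, $\partial_\mu\Psi=O(1)$ and $q\,\partial_q\Psi=O(1)$. Since $\omega_2(\ell)=1/\Phi(b)+O(1/\ell)$, we have $\Psi(\ell)=-u_k+O(1/\ell)<0$. Thus $t$ is the unique zero of $\Psi$ in $(\ell,\ell+1)$ and has the stated expansion. Mills' ratio and Taylor's formula give
\[
\frac vq=\frac{\phi(b)}{\omega\ell}+O(\ell^{-2}),\qquad 1-\frac sq=\bar\Phi(b)+\frac{\phi(b)u_k}\ell+O(\ell^{-2}),
\]
and \eqref{expand} follows. These calculations hold for real $q$ and with $B+2$ in place of $B$, so the implicit function theorem gives (b).

For $k=1$, (c) follows from \eqref{gain}. For $k=2$, the FDR of $\psi^*$ is $v\,\E(1+Z)^{-1}$, where $Z$ counts the rejections after one null coordinate is deleted. Here $\E Z=v+s_\theta(t)-G_0(t)$, and
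\[
\frac1{1+\E Z}\le\E\frac1{1+Z}=\int_0^1\E x^Z\,dx\le\int_0^1e^{-(1-x)\E Z}\,dx\le\frac1{\E Z}.
\]
The claim follows from \eqref{gain}, because $v/s^2\le C/(q\ell)$.
\end{proof}

Let $\bar\Pb$ be the joint law of $(\theta,X)$ when the support is uniform among sets of size $q$ and the nonzero means are $\pm\mu$ with independent fair signs. The next lemma bounds what the other coordinates reveal about a given one. Comparing the laws of the remaining observations is a device from compound decision theory; see \citet{GR} and, for related bounds, \citet{HN}.

\begin{lemma}\label{l2}
There is a constant $c_*>0$ such that every rule satisfies $\bar\E\cH\ge c_*\bar\E\cG-C/\ell$.
\end{lemma}

\begin{proof}
Under $\bar\Pb$, the signs of the $X_i$ are independent of $Y$ and the support. Conditioning on them, we may assume that $\psi$ is a function of $Y$. Put $F_0=(n-q)f_0$ and $F_1=qf_\mu$. Let $p_0$ and $p_1$ be the densities of $(Y_j)_{j\ne i}$ given $\theta_i=0$ and given $\theta_i\ne0$, with laws $P_0,P_1$. Let $\xi=\log(p_1/p_0)$.

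\emph{Step 1.} We claim that
\begin{equation}\label{tri}
\mathcal D:=\int\frac{(p_1-p_0)^2}{p_1+p_0}=\int(p_0+p_1)\tanh^2(\xi/2)\le\frac Cq .
\end{equation}
The function $U=(p_1-p_0)/(p_1+p_0)$ is symmetric, and $E_1U-E_0U=E_0U^2+E_1U^2=\mathcal D$. By symmetry, we may fix the positions of the signals when computing its moments. Let $h(y)=\E\,U(y,Z)$, where $Z$ consists of $q-1$ signal and $n-q-1$ null observations, all independent. Under $P_0$, the conditional mean of $U$ given any one of the $q$ signals is $h$. Under $P_1$, the same is true for any one of the $n-q$ nulls. These centred conditional means are orthogonal projections of $U$ and are mutually orthogonal (H\'ajek's projection). Therefore
\[
\mathcal D\ge\mathrm{Var}_0U+\mathrm{Var}_1U\ge\int F_1(h-E_0U)^2+\int F_0(h-E_1U)^2\ge\frac{\mathcal D^2}2\int\min(F_0,F_1).
\]
The ratio $F_1/F_0$ is increasing and equals one at $t_1(q,\mu)$. So the last integral is $qr_1^*\ge cq$, which proves \eqref{tri}.

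\emph{Step 2.} We claim that $P_1(\xi>\xi_0)\le Ce^{-\ell}/q$ for a constant $\xi_0>0$. Let $\Lambda_j=f_\mu(Y_j)/f_0(Y_j)$, and let $e_r$ be the $r$th elementary symmetric polynomial in $(\Lambda_j)_{j\ne i}$. Then
\[
\frac{p_1}{p_0}=\frac{(n-q)e_{q-1}}{qe_q},\qquad qe_q=\sum_{|I|=q-1}\Big(\prod_{j\in I}\Lambda_j\Big)\sum_{j\notin I}\Lambda_j,
\]
where all indices differ from $i$. Since $\Lambda_j\le e^{Y_j^2/2}$, the variables $\Lambda_j'=\Lambda_j\one\{Y_j\le\ell-1\}$ are at most $2(n/q)e^{-\ell}$. Hence $qe_q/e_{q-1}\ge\sum_j\Lambda_j'-2ne^{-\ell}$. The sum of $\Lambda_j'$ over the $n-q$ nulls has mean $(n-q)\{1-G_\mu(\ell-1)\}\ge cn$ and variance at most $2n^2e^{-\ell}/q$. Chebyshev's inequality proves the claim.

\emph{Step 3.} The joint densities of $Y$ with the events $\{\theta_i=0\}$ and $\{\theta_i\ne0\}$ are $F_0p_0/n$ and $F_1p_1/n$. With $\sigma=\mathrm{sign}(y-t)$ and $g=\min(1,\ell|y-t|)$, summing over $i$ gives $c_*\bar\E\cG-\bar\E\cH\le\iint I$, where
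\[
I=\big\{c_*g(F_0p_0+F_1p_1)-\sigma(F_1p_1-\omega F_0p_0)\big\}_+ .
\]
By Lemma~\ref{l1}(a), $x:=\log(F_1/(\omega F_0))=\log\cosh(\mu y)-\log\cosh(\mu t)$. Convexity gives $|x|\ge|y-t|\,t^{-1}\log\cosh(\mu t)\ge\ell|y-t|/2$. With $\Sigma=F_1p_1+\omega F_0p_0$ we obtain
\[
I\le\Sigma\,\Big\{Cc_*\min(1,|x|)-\tanh\frac{|x|+\sigma\xi}2\Big\}_+ .
\]
For small $c_*\le\min(1,\omega)$, this vanishes when $\sigma\xi\ge-|x|/2$. Otherwise we have $\sigma\xi<0$, $|x|\le2|\xi|$, $|y-t|\le4|\xi|/\ell$ and $I\le C\Sigma\min(1,|\xi|)$. We integrate over this range of $y$ in three cases.
\begin{itemize}
\item If $\xi<0$, then $y>t$, so $\omega F_0\le F_1\le q$ and $\int F_0\,dy\le v\le q/\ell$. As $p_1|\xi|\le p_0\min(1,|\xi|)$, we get $\int I\,dy\le C(q/\ell)p_0\min(1,\xi^2)$.
\item If $0<\xi\le\xi_0$, then $\omega F_0\le e^{2\xi_0}q$, so $\int I\,dy\le C(q/\ell)p_1\xi^2$.
\item If $\xi>\xi_0$, then $\sigma=-1$. The definition of $I$ gives $I\le2F_1p_1$, so $\int I\,dy\le2qp_1$.
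\end{itemize}
Thus $\iint I\le C(q/\ell)\mathcal D+2qP_1(\xi>\xi_0)\le C/\ell$.
\end{proof}

The next lemma reduces the composite loss to the additive quantity $\cH$. Let $D_0=\#\{i:|Y_i-t|\le1/\ell\}$.

\begin{lemma}\label{l3}
Let $k=2$, and fix a constant $\eta>0$. There is a constant $\varepsilon\in(0,1)$ such that, if $\theta\in\Theta_b$ has $d\le\varepsilon/4$ and the rule $\psi$ always has $D\le\max(\varepsilon q/2,D_0)$, then
\[
\E_\theta\big|\cL_2(\psi)-\cL_2(\psi^*)-\gamma\cH\big|\le\frac\eta q\,\E_\theta\cG+\frac{C(1+qd^2)}{q\ell}+Ce^{-cq}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the absolute value on the left, and let $W=|V^*-v|+|S^*-s|$. By \eqref{gain}, \eqref{dens} and the Chernoff bounds,
\[
\E W^2\le C(q+q^2d^2),\qquad \E D^2\le Cq^2,\qquad \Pb(W+D>\varepsilon q)\le Ce^{-cq}.
\]
Since $Z\le2+CD/q$, the event $W+D>\varepsilon q$ contributes at most $Ce^{-cq}$ to $\E Z$.

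Suppose that $W+D\le\varepsilon q$, with $\varepsilon q\le s/2$. The function $(V,S)\mapsto V/(V+S)+1-S/q$ has gradient $\gamma(\omega,-1)$ at $(v,s)$. Its second derivatives are $O(q^{-2})$ when $|V-v|+|S-s|\le s/2$. Hence $qZ\le C_1D(W+D)/q$. Put $\eta'=\eta/(2C_1)$ and take $\varepsilon<\eta'/2$.

Let $W_i$ be $W$ computed with $Y_i$ replaced by $0$. Then $x_i=\min\{\varepsilon,(W_i+1)/q\}$ is independent of $Y_i$, and $x_i\ge W/q$ on our event. Let $g_{(1)}\le g_{(2)}\le\cdots$ be the ordered $g_i$. Using $D^2\le\sum_{j\le D}2j$, we get
\[
\frac{DW}q\le\eta'\cG+\sum_i(x_i-\eta'g_i)_+,\qquad \frac{D^2}q\le\eta'\cG+\sum_{1\le j\le\varepsilon q}\Big(\frac{2j}q-\eta'g_{(j)}\Big)_+ .
\]
For $x<1$ we have $\Pb(g_i\le x)\le2\bar f_ix/\ell$. So the first sum has mean at most $C\sum_i\bar f_i\E x_i^2/\ell\le C(1+qd^2)/\ell$. A union bound gives $\Pb(g_{(j)}\le x)\le(12qx/\ell)^j/j!$, which is at most $(C/\ell)^j$ for $x=2j/(\eta'q)$. So the second sum has mean at most $C/\ell$.
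\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Lemma~\ref{l1} gives \eqref{expand} and the upper bounds on $R_k^*$. The minimax risk is at least the Bayes risk under $\bar\Pb$, so Lemma~\ref{l2} gives the lower bound for $k=1$.

Let $k=2$, and take $\varepsilon$ from Lemma~\ref{l3} with $\eta=c_*$. Write $\varpi_i=\bar\Pb(\theta_i\ne0\mid X)$. The posterior loss of a nonempty rejection set $I$ is $2-(1/|I|+1/q)\sum_{i\in I}\varpi_i$. The posterior weight of a support is proportional to the product of its $\Lambda_j$, so the $\varpi_i$ are ordered as the $Y_i$. Therefore a Bayes rule $\psi^B$ rejects some number of the largest $Y_i$; compare \citet{BMNT} for the classification loss. Let $\psi=\psi^B$ when $D(\psi^B)\le\varepsilon q/2$, and $\psi=\psi^*$ otherwise. Lemmas~\ref{l1}--\ref{l3} give
\[
\bar\E\cL_2(\psi)\ge r_2^*-C/(q\ell)-Ce^{-cq}.
\]
It remains to show that $\cL_2(\psi^B)\ge\cL_2(\psi)$ outside an event of probability $Ce^{-cq}$.

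Fix a small constant $\alpha>0$. Note that $v(t-\alpha)/q\to\infty$ as $\ell\to\infty$. With probability at least $1-Ce^{-cq}$, we have $V^*\le\alpha q$ and $S^*\ge s/2$, at most $2\alpha q$ signals have $Y_i\in(t-\alpha,t]$, and at least $q/\alpha$ nulls have $Y_i>t-\alpha$. Then $\mathrm{FDP}(\psi^*)\le C_2\alpha$, with $C_2$ independent of $\alpha$. Suppose that $D(\psi^B)>\varepsilon q/2$. The two rejection sets are nested, so there are three cases.
\begin{itemize}
\item If $\psi^B$ rejects less than $\psi^*$, its FNP is larger by at least $\varepsilon/2-\alpha$.
\item If $\psi^B$ rejects every $Y_i>t-\alpha$, its FDP is at least $1-\alpha$, while $\cL_2(\psi^*)\le1-s/(2q)+C_2\alpha$.
\item Otherwise $\psi^B$ lowers the FNP by at most $2\alpha$ and has $V\ge(\varepsilon/2-2\alpha)q\ge\varepsilon q/4$. Its FDP is then at least $\varepsilon/5$.
\end{itemize}
For small $\alpha$, each case gives $\cL_2(\psi^B)\ge\cL_2(\psi^*)$.
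\end{proof}

We now study $\widehat\psi=\psi^{\mathrm{EB},k}$, which rejects when $Y_i>\widehat t$. Let $\cJ$ be the set of three integers in $(\ell+1,\ell+4]$. Let $\bN$ and $\bar\bN$ be the vectors $(N_j)$ and $(v(j)+s(j))$, indexed by the four integers in $(\ell+1,\ell+5]$. Let
\[
\Omega_0=\{M_j<\nu_j\text{ for all }2\le j\le\ell+1\}.
\]

\begin{lemma}\label{l4}
Let $\theta\in\Theta_b$.

\textup{(a)} We have $\Pb_\theta(\Omega_0^c)\le C\exp(-cqe^\ell)$, and $\E_\theta[\cL_k(\widehat\psi);A]\le Cq\,\Pb_\theta(A)^{1/2}$ for every event $A$.

\textup{(b)} We have $R_k(\theta,\widehat\psi)\le r_k^*-cd+C\ell^{-1/2}+Ce^{-cq}$.

\textup{(c)} There are constants $\varepsilon_1,q_0$ with the following property. For $q\ge q_0$, there is a $(C/q)$-Lipschitz function $\Delta:\mathbb R^4\to[-1,1]$ with $\Delta(\bar\bN)=0$ such that
\[
\widehat t=t+\Delta(\bN)/\ell\quad\text{on}\quad\Omega_0\cap\{\|\bN-\bar\bN\|_\infty\le\varepsilon_1q\}.
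\]
\end{lemma}

\begin{proof}
(a) For $2\le j\le\ell+1$, we have $\nu_j\ge qe^{\ell-1}$ and $\E M_j\le1+q+e^{-2}\nu_j\le\nu_j/4$. The Chernoff and Cauchy--Schwarz inequalities give $\E[M_j^8;M_j\ge\nu_j]\le Ce^{-c\nu_j}$. The $\nu_j$ decrease at least geometrically, so these bounds sum to at most $C\exp(-cqe^\ell)$. This bounds $\Pb(\Omega_0^c)$.

By construction, $1\le\widehat Q\le M_{J(1)}^2$. On $\Omega_0$ we have $M_{J(1)}\le1+\#\{i:Y_i>\ell+1\}$. It follows that $\E\widehat Q^4\le Cq^8$. Let $V_r$ count the nulls with $Y_i^2>2\log_+(n/2^r)$, and let $\Xi=\sup_{r\ge0}2^{-r}V_r$, over integers $r$. Since $\E V_r\le2^r$, we have $\Pb(\Xi>y)\le\sum_re^{-y2^r}$ for $y\ge e^2$, so $\E\Xi^4\le C$. Now $V(\widehat\psi)\le2\Xi\widehat Q$, whence $\E V(\widehat\psi)^2\le Cq^4$. The second claim follows by Cauchy--Schwarz.

(b) Outside an event of probability $Ce^{-cq}$, $\Omega_0$ holds and $cq\le N_j\le3q$ for $j\in\cJ$. By (a), the exceptional event contributes at most $Ce^{-cq}$ to the risk. The largest $j\in\cJ$ has $\nu_j\le qe^{-\ell}$. On the good event, therefore, $J(u)\in\cJ$ for all $u\in[1,2]$, and $cq\ell^{-1/2}\le\widehat Q\le Cq\ell^{1/2}$. Thus $\widehat t$ lies between deterministic numbers $t_-$ and $t_+$ with $v(t_-)\le Cq\ell^{-1/2}$ and $t_+\le\ell+C\log\ell/\ell$. In particular there are at least $cq$ rejections. The good event contributes at most $Cv(t_-)/q+1-s_\theta(t_+)/q$, and \eqref{gain} gives (b).

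(c) Let $\mathcal C$ be the cube of radius $\varepsilon_1q$ about $\bar\bN$, and regard $\bN$ as a real vector in $\mathcal C$. For small $\varepsilon_1$, all its entries are of order $q$. Fix $j\in\cJ$ and put $h_l(m)=G_m(l)-G_0(l)$. Then \eqref{mom} reads $N_l-nG_0(l)=xh_l(m)$. As $j\to\infty$,
\[
\frac{h_{j+1}(j+z)}{h_j(j+z)}=\frac{\Phi(z-1)+O(\bar\Phi(j))}{\Phi(z)+O(\bar\Phi(j))}\longrightarrow\frac{\Phi(z-1)}{\Phi(z)}
\]
uniformly over $z\ge-j/2$. The derivatives converge uniformly on compact sets. The limit has a positive derivative, because $(\log\Phi)''<0$. Since $\mu-j$ is bounded, $h_{j+1}/h_j$ has derivative at least $c$ on $[\mu-1,\mu+1]$, and elsewhere on $[j/2,\infty)$ it differs from its value at $\mu$ by at least $c$.

At $\bar\bN$, the equations are solved by $(q,\mu)$. Hence, for small $\varepsilon_1$, they have a unique solution throughout $\mathcal C$, and $(x/q,m)$ is a $(C/q)$-Lipschitz function of $\bN$. By Lemma~\ref{l1}(b), $\log Q_j'$ is $(C/q)$-Lipschitz too. At $\bar\bN$, $Q_j'$ equals $Q^*=ne^{-t^2/2}\asymp q$. So $Q_j'\asymp M_j$ on $\mathcal C$, and $Q_j=Q_j'$ once $q$ and $\ell$ exceed a constant.

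On $\Omega_0$ we have $J(u)>\ell+1$, and for $j\in\cJ$ the set $\{u\in[1,2]:J(u)\le j\}$ has length
\[
\max_{l\in\cJ,\ l\le j}\ \min\{1,(M_l/\nu_l-1)_+\}.
\]
This expression is $2$-Lipschitz in $(\log M_l)$, and hence $(C/q)$-Lipschitz on $\mathcal C$. For the largest $j\in\cJ$, it equals one on $\mathcal C$. Thus $\widehat Q/q$ agrees on $\Omega_0\cap\{\bN\in\mathcal C\}$ with a $(C/q)$-Lipschitz function of $\bN$, which is of order one and equals $Q^*/q$ at $\bar\bN$. Consequently $\ell(\widehat t-t)$ agrees there with a $(C/q)$-Lipschitz function $\Delta$ that vanishes at $\bar\bN$. Decrease $\varepsilon_1$ so that $|\Delta|\le1$, and extend $\Delta$ to $\mathbb R^4$ by composing it with the projection onto $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t1} and~\ref{t4}]
We first prove that, for $k=1,2$ and all $\theta\in\Theta_b$,
\begin{equation}\label{main}
R_k(\theta,\widehat\psi)\le r_k^*+C/(q\ell)+Ce^{-cq}.
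\end{equation}
Let $d_0=\min(\varepsilon_1/2,\varepsilon/4)$, with $\varepsilon$ from Lemma~\ref{l3} for $\eta=1$. If $q<q_0$ or $d>d_0$, then \eqref{main} follows from Lemma~\ref{l4}(b). So assume that $q\ge q_0$ and $d\le d_0$.

Put $\delta=\Delta(\bN)$ and $\widetilde\psi_i=\one\{Y_i>t+\delta/\ell\}$. By \eqref{gain}, each entry of $\bN-\bar\bN$ has mean in $[0,qd]$ and variance at most $2q$. Hence
\[
\E\delta^2\le C(d^2+1/q),\qquad \Pb(\widehat\psi\ne\widetilde\psi)\le Ce^{-cq}.
\]
Let $\delta_i$ be $\delta$ computed with $Y_i$ replaced by $0$. It is independent of $Y_i$, lies in $[-1,1]$, and satisfies $|\delta-\delta_i|\le C/q$. Replacing $\delta$ by $\delta_i$, integrating out $Y_i$, and changing back, we obtain
\[
\Pb(\widetilde\psi_i=1)=\E\,G_{\theta_i}(t+\delta/\ell)+O\big(\bar f_i/(q\ell)\big).
\]
With $H(y)=\omega v(y)-s_\theta(y)$, it follows that
\[
\E\cH(\widetilde\psi)=\E\{H(t+\delta/\ell)-H(t)\}+O(1/\ell).
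\]
By Lemma~\ref{l1}(a), $H'(t)=\sum_{\theta_i\ne0}\{f_{\theta_i}(t)-f_\mu(t)\}=O(qd)$. Also $|H''|\le Cq\ell$ within distance $1/\ell$ of $t$. Taylor's formula gives
\[
\E\cH(\widetilde\psi)\le C\frac q\ell\big(d\,\E|\delta|+\E\delta^2\big)+\frac C\ell\le\frac{C(1+qd^2)}\ell .
\]
If $\widetilde\psi_i\ne\psi_i^*$, then $\ell|Y_i-t|\le\min(1,|\delta_i|+C/q)$. Therefore
\[
\E\cG(\widetilde\psi)\le\sum_i\frac{2\bar f_i}\ell\,\E(|\delta_i|+C/q)^2\le\frac{C(1+qd^2)}\ell .
\]
Since $D(\widetilde\psi)\le D_0$, Lemma~\ref{l3} applies when $k=2$. Together with Lemma~\ref{l1}(c), these bounds yield
\begin{equation}\label{tilde}
R_k(\theta,\widetilde\psi)\le r_k^*-cd+\frac{Cd^2}\ell+\frac C{q\ell}+C\one\{k=2\}e^{-cq}.
\end{equation}
For large $\ell$, the two terms containing $d$ have a nonpositive sum. By Lemma~\ref{l4}(a), passing from $\widetilde\psi$ to $\widehat\psi$ costs at most $Ce^{-cq}$. This proves \eqref{main}, and Theorem~\ref{t4} follows from Proposition~\ref{p1}.

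For Theorem~\ref{t1}, we must remove the last term of \eqref{main} when $k=1$. This is needed only for $q\le C\log\ell$, which we now assume. Let $\psi'=\widetilde\psi$ if $q\ge q_0$ and $d\le d_0$, and let $\psi'=\psi^*$ otherwise. Let $\Omega_1$ be the event that $\Omega_0$ holds and no null has $Y_i>\ell+1$. Then $\Pb(\Omega_1^c)\le Cqe^{-\ell}$, so Lemma~\ref{l4}(a) gives
\[
\E\cL(\widehat\psi)\le\E\cL(\psi')+\frac C\ell+T,\qquad T=\sum_i\Pb(\widehat\psi_i\ne\psi_i',\ \Omega_1).
\]
On $\Omega_1$ we have $1\le\widehat Q\le(q+1)^2$. A disagreement at $i$ then forces $\ell|Y_i-\ell|\le C+2\log q$. By \eqref{dens}, the probabilities of these events sum to at most $Cq^4/\ell$.

If $q<q_0$, this shows that $T\le C/\ell$. If $d>d_0$, then $T$ is absorbed by the gain $cqd$ in Lemma~\ref{l1}(c), since $q\le C\log\ell$. In the remaining case, a disagreement on $\Omega_1$ also forces $\bN\notin\mathcal C$. The vector $\bN$ computed without $Y_i$ is then farther than $\varepsilon_1q-1$ from $\bar\bN$. This last event is independent of $Y_i$ and has probability at most $Ce^{-cq}$. Hence $T\le Cq^4e^{-cq}/\ell\le C/\ell$, and we use \eqref{tilde}. In every case $\E\cL(\widehat\psi)\le qr_1^*+C/\ell$, and Proposition~\ref{p1} completes the proof.
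\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The function $h(x)=\int\min\{(n-x)f_0,xf_\mu\}$ is concave on $[0,n]$, and $0\le h(x)\le x$. By Lemma~\ref{l1}(c), for integers $x\in[q/2,2q]$ it bounds the minimax classification risk over $\Theta(\mu,x)$ from above. For real $x$ in this interval, the crossing point $y_x=t_1(x,\mu)$ solves $\cosh(\mu y_x)=e^{\mu^2/2}(n-x)/x$. So $dy_x/dx\le-1/(\mu x)$, and
\[
h'(x)=1-G_\mu(y_x)-G_0(y_x),\qquad h''(x)=\{f_\mu(y_x)+f_0(y_x)\}\frac{dy_x}{dx}\le-\frac c{q\ell}.
\]

As in \citet{BNST}, we use a product prior. Let the $\theta_i$ be independent, equal to each of $\pm\mu$ with probability $q/(2n)$, and zero otherwise. Let $K$ be the number of signals and $A=\{q/2\le K\le2q\}$. Given $(\theta_j,X_j)_{j\ne i}$, any rule errs at $i$ with probability at least $h(q)/n$. The event $A$ occurs whenever the other coordinates contain between $q/2$ and $2q-1$ signals. Thus
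\[
\E[\cL;A]\ge h(q)(1-Ce^{-cq}).
\]
The tangent $h(q)+h'(q)(K-q)$ is nonnegative and has mean $h(q)$. On $A$, it exceeds $h(K)$ by at least $c(K-q)^2/(q\ell)$. Since $\E[(K-q)^2;A]\ge cq$ for large $q$, we get $\E[h(K);A]\le h(q)-c/\ell$. Therefore
\[
\E[\cL-h(K);A]\ge c/\ell-Cqe^{-cq},
\]
which is at least $c/(2\ell)$ when $q\ge C\log\ell$. Some $\theta$ in the support of the prior, with $q'\in[q/2,2q]$ signals, must then have $\E_\theta\cL\ge h(q')+c/(2\ell)$.
\end{proof}

For the likelihood-based rules, put $w=\tau^{2a}\in(0,1]$ and
\[
\beta(y)=\frac{e^{y^2/2}}{(1+y)^{2a+1}},\qquad \zeta_w=\sqrt{2\log(e/w)},\qquad \iota(w)=w\zeta_w^{-2a}.
\]
Let $\cK=\kappa^{1/2}e^{(1-\kappa)y^2/2}$, and let $\rho_w(y)=\E\cK$, the expectation being under the prior law of $\kappa$. The marginal density of $Y_i$ is then $f_0\rho_w$. A dot denotes differentiation in $\log\tau$.

\begin{lemma}\label{l5}
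Under \textup{(A1)}, the following hold for all $y\ge0$ and $0<w\le1$.

\textup{(a)} $\rho_w(y)\asymp1+w\beta(y)$.

\textup{(b)} There are constants $c_1,C_1$ such that $\chi(y,\tau)\le1/4$ if $w\beta(y)\le c_1$, and $\chi(y,\tau)\ge3/4$ if $w\beta(y)\ge C_1$.

\textup{(c)} Both $\int f_0\min(w\beta,w^2\beta^2)$ and $\int f_0\{(\rho_w-1)^2+\dot\rho_w^2\}/\rho_w$ are at most $C\iota(w)$.
\end{lemma}

\begin{proof}
The prior density of $\kappa$ is $w\kappa^{a-1}(1-\kappa)^{-a-1}L((1-\kappa)/(\kappa\tau^2))$. It is at most $Cw\kappa^{a-1}$ on $(0,4/5]$, and at least $cw\kappa^{a-1}$ on $(0,1/(1+x_0)]$. For fixed $z\in(0,1)$ and $p=0,1$,
\[
\int_0^z\kappa^{a-1+p}\,\cK\,d\kappa\asymp\beta(y)(1+y)^{-2p}.
\]
At fixed $\lambda$, we have $\dot\cK=(1-\kappa)(\kappa y^2-1)\cK$. For $\kappa>4/5$, each of $|\cK-1|$, $|\dot\cK|$ and $(1-\kappa)\cK$ is at most $C(1-\kappa)e^{y^2/8}$. Since $a<2$, we can choose $a'$ with $a/2<a'<\min(a,1)$. Then $\E(1-\kappa)\le\E(\tau\lambda)^{2a'}\le Cw^{a'/a}$. Splitting at $\kappa=4/5$ gives
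\begin{equation}\label{rho}
|\rho_w-1|+|\dot\rho_w|+\E[(1-\kappa)\cK]\le Cw\beta+Cw^{a'/a}e^{y^2/8}\le C\big(w\beta+\sqrt{w\beta}\,\big).
\end{equation}
Also $\rho_w\ge\E\kappa^{1/2}\ge c$ and $\rho_w\ge cw\beta$. This proves (a) and the first half of (b).

The same split gives $\E[\kappa\cK]\le C\{1+\sqrt{w\beta}+w\beta(1+y)^{-2}\}$. Divide by $\rho_w\ge cw\beta$, and note that a large value of $w\beta(y)$ forces $y$ to be large. This gives the second half of (b).

Splitting the first integral in (c) at $y=\zeta_w/2$ bounds it by $Cw^{7/4}+Cw\zeta_w^{-2a}\le C\iota(w)$. By (a) and \eqref{rho}, the second integral is at most a constant times the first, plus $Cw^{2a'/a}\le C\iota(w)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t3} and~\ref{t5}]
We show that the likelihood confines $w$ to a constant multiple of $w_0=(q/n)\ell^{2a}$. For the horseshoe, this scale appears in \citet{PSV} and \citet{BCV}. The argument combines tests with a lower bound on the marginal likelihood, in the manner of \citet{GGV} and \citet{RS}.

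Fix $\theta\in\Theta_b$. The likelihood is proportional to $\cN(w)\cT(w)$, where
\[
\cN(w)=\prod_{\theta_i=0}\rho_w(Y_i),\qquad \cT(w)=\prod_{\theta_i\ne0}\frac{\rho_w(Y_i)}{\rho_{w_0}(Y_i)} .
\]
Put $w_j=2^jw_0$ for integers $j$. When $w_j<1$, let $I_j=[w_j,\min(2w_j,1)]$ and $n_j=n\iota(w_j)$. Then $n_0\asymp q$, $n_j\ge2^jn_0$ for $j\ge0$, and $n_j\le2^jn_0$ for $j\le0$. Let $\Pi$ be the prior law of $w$; for the MMLE, use any $\Pi$ satisfying (A2). Put $Z=\int\cN\cT\,d\Pi(\cdot\mid I_0)$.

\emph{Step 1: a lower bound on $Z$.} By Lemma~\ref{l5}(a), $\cT\ge e^{-Cq}$ on $I_0$. By Lemma~\ref{l5}(c),
\[
\int f_0/\rho_w=1+\int f_0(\rho_w-1)^2/\rho_w\le1+C\iota(w).
\]
Jensen's inequality now gives $\E Z^{-1}\le e^{Cq}$. Hence, for $x>0$,
\begin{equation}\label{den}
\Pb(Z\le e^{-Cq-x})\le e^{-x}.
\end{equation}

\emph{Step 2: large $w$.} Let $P_w$ be the law under which the null $Y_i$ are independent with density $f_0\rho_w$. Its score has mean zero, since \eqref{rho} permits differentiation under the integral. Let $A$ be an event determined by the nulls. A change of measure, Cauchy--Schwarz and Lemma~\ref{l5}(c) give
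\begin{equation}\label{score}
\E[|\dot\cN(w)|;A]\le C\{n\iota(w)P_w(A)\}^{1/2}.
\end{equation}
Integrating in $\log\tau$ over $I_j$, and adding $\E[\cN(w_j);A]=P_{w_j}(A)$, we get
\begin{equation}\label{sup}
\E\Big[\sup_{I_j}\cN;A\Big]\le C(1+\sqrt{n_j})\sup_{w\in I_j}P_w(A)^{1/2}.
\end{equation}

Let $j\ge0$ and $y_j=C_3\zeta_{w_j}$, with $C_3\ge1$. For $w\in I_j$, Lemma~\ref{l5}(a) gives $\int_{y_j}^\infty f_0\rho_w\ge p_j:=cC_3^{-2a}\iota(w_j)$. For a large constant $C_3$, we have $G_0(y_j)\le(w_j/e)^{C_3^2}\le p_j/4$ for all $j$. Let $A$ be the event that at most $(n-q)p_j/2$ nulls exceed $y_j$. Both $\Pb(A^c)$ and $P_w(A)$ are at most $2e^{-cn_j}$. By \eqref{sup} and Markov's inequality, there is a constant $c_2>0$ such that
\[
\Pb\Big(\sup_{I_j}\cN>e^{-3c_2n_j}\Big)\le Ce^{-cn_j}.
\]
On $I_j$ we have $\cT\le(C2^j)^q$. Apply \eqref{den} with $x=c_2n_j$, and recall that $n_j\ge c2^jq$. For all $j\ge j_0$, with $j_0$ a large constant, the event
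\[
\mathcal B_j=\Big\{\sup_{I_j}\cN\cT>e^{-c_2n_j}Z\Big\}
\]
then has probability at most $Ce^{-cn_j}$.

By (A2), $\Pi(I_j)\le C^{j+1}\Pi(I_0)$. Enlarge $j_0$ so that $\sum_{j\ge j_0}C^{j+1}e^{-c_2n_j}\le1/8$. Suppose that $j\ge j_0$ and that no $\mathcal B_l$ with $l\ge j$ occurs. Then the MMLE of $w$ is at most $w_j$, and the posterior mass of $\{w>w_j\}$ is at most $1/8$. The full Bayes statistic is the posterior mean of $\chi(X_i,\tau)$. So, by Lemma~\ref{l5}(b), either rule can reject $H_{0i}$ only if $w_j\beta(Y_i)>c_1$.

Let $V_j'$ count the nulls with $2w_j\beta(Y_i)>c_1$. Markov's inequality and Lemma~\ref{l5}(c) give $\E V_j'\le Cn_j$. If $j$ is the largest index for which $\mathcal B_j$ occurs, then $V\le V_j'$. Therefore, by Cauchy--Schwarz,
\begin{equation}\label{bad}
\E\Big[V;\bigcup_{j\ge j_0}\mathcal B_j\Big]\le\sum_{j\ge j_0}Cn_je^{-cn_j}\le Ce^{-cq}.
\end{equation}

\emph{Step 3: small $w$.} Since $\cN(0)=1$, \eqref{score} gives
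\[
\E\sup_{w\le w_0}\cN\le1+C\sum_{j<0}\sqrt{n_j}\le C\sqrt q .
\]
With probability at least $1-Ce^{-cq}$, this supremum is at most $e^q$, $Z\ge e^{-Cq}$, and at least $cq$ signals have $Y_i>\ell+1$. Fix a small constant $\alpha>0$ and let $w\le\alpha w_0$. Every factor of $\cT(w)$ is at most $C$. For $Y_i>\ell+1$ we have $w_0\beta(Y_i)\ge ce^\ell/\ell\ge1/\alpha$, so the corresponding factor is at most $C\alpha$. On our event, therefore,
\[
\sup_{w\le\alpha w_0}\cN\cT\le(C\alpha^c)^qZ,
\]
with $c,C$ independent of $\alpha$. By (A2), $\Pi(w\le w_0)\le C\Pi(I_0)$. For small $\alpha$, the MMLE of $w$ thus exceeds $\alpha w_0$, and $\{w\le\alpha w_0\}$ has posterior mass at most $1/8$. By Lemma~\ref{l5}(b), both rules then reject whenever $\alpha w_0\beta(Y_i)\ge C_1$.

\emph{Step 4: the risk.} Let $t^\dagger=\ell+\log\ell/\ell$. For fixed $x$, we have $w_0\beta(t^\dagger+x/\ell)\to e^x$ as $\ell\to\infty$. Moreover, $\beta$ is increasing outside a fixed compact set, and $w_0\to0$. By Steps 2 and 3, outside an event of probability $Ce^{-cq}$, both rules reject every $Y_i>t^\dagger+C/\ell$, reject no $Y_i<t^\dagger-C/\ell$, and make at least $cq$ rejections.

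The exceptional event contributes $O(e^{-cq})$ to either risk. For $\cL_2$ this follows from boundedness. For $\cL_1$ it follows from \eqref{bad}, and from Cauchy--Schwarz with $V\le V_{j_0}'$ when no $\mathcal B_j$ occurs. Since $v(t^\dagger-C/\ell)=O(q/\ell^2)$, we conclude that
\[
R_k(\theta,\psi)=1-\frac{s_\theta(t^\dagger)}q+O\Big(\frac1\ell+e^{-cq}\Big),\qquad k=1,2,
\]
uniformly over $\Theta_b$. The main term is largest when all signals have size $\mu$. It then equals $1-G_\mu(t^\dagger)=\bar\Phi(b)+\phi(b)\log\ell/\ell+O(1/\ell)$.
\end{proof}

\end{document}
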